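# Two-Sided Regret with Bandit Feedback: The Exponent 3/5 for Two Arms and Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Rakhlin, Tewari and Bartlett [11] bounded the regret of a bandit algorithm from above, in high probability, at nearly the full-information rate. With full information the same rate also bounds the regret from below. We show that this second guarantee is out of reach for bandit algorithms, even if the best fixed decision is replaced by any penalized maximum over comparator sequences. If a two-armed algorithm has $O^*(\sqrt T)$ expected regret, then an adaptive adversary can make its gain deviate from any such benchmark by $T^{3/5}$ in root mean square, up to logarithmic factors. The exponent is tight for two arms: we construct a benchmark and an algorithm that attain it with high probability.

## 1 Introduction

In *online linear optimization*, a player picks $x_t\in D\subset\mathbb R^n$ in rounds $t=1,\dots,T$ and gains $g_t=G_t^\intercal x_t$, where $G_t^\intercal x\in[0,1]$ on $D$. An *oblivious* adversary fixes the vectors $G_t$ in advance. An *adaptive* one may let $G_t$ depend on $x_1,\dots,x_{t-1}$. The player sees $G_t$ under *full information* and only $g_t$ under *bandit* feedback. The regret is $G_{\max}-G_{\rm alg}$, where
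$$G_{\max}=\max_{x\in D}\sum_tG_t^\intercal x,\qquad G_{\rm alg}=\sum_tg_t .$$

Auer et al. [1] observed that the gain of **Exp3** can fluctuate widely, and used optimistic estimates to obtain $O^*(\sqrt T)$ regret with high probability. (Throughout, $O^*$ hides powers of $\ln(T/\delta)$, where $\delta$ is the failure probability.) Rakhlin et al. [11] extended this guarantee to general $D$ and adaptive adversaries. The dependence on $D$ was later improved [12], and matching lower bounds are known for the basic decision sets [2, 6].

These results control one tail. With full information, exponential weights never does much better than the best decision [7], so $|G_{\rm alg}-G_{\max}|=O^*(\sqrt T)$ with high probability against every adaptive adversary. The realized gain vectors thus determine the player's total, a property used, for example, in work on fairness [3]. We ask how far the theorem of [11] can be strengthened in this direction.

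We let the designer choose the quantity around which the gain should concentrate. A *benchmark* is a finite function of the form
$$\Psi(G_1,\dots,G_T)=\sup_{q_1,\dots,q_T\in\operatorname{conv}D}\Big[\sum_tG_t^\intercal q_t-\phi(q_1,\dots,q_T)\Big],\tag{1}$$
where the penalty $\phi$ is arbitrary and may take the value $+\infty$. This includes $G_{\max}$, switching comparators [8], drifting comparators [13], and their averages and soft maxima.

We prove that, for two arms and $O^*(\sqrt T)$ ordinary regret, the smallest achievable deviation $|G_{\rm alg}-\Psi|$ against adaptive adversaries is $T^{3/5}$, up to logarithmic factors. The lower bound combines two opposing constraints. A player with small regret cannot measure how far a bad arm has fallen, which forces $\Psi$ to switch arms cheaply. An adaptive adversary can correlate each switch with the player's sampling error, which prevents $\Psi$ from switching often.

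The closest earlier work we know is that of Chen and Lu [4], who trade regret against the variability of pull counts in stochastic bandits. Our Lemma 3.1 shares their idea that a concentrated statistic has a slowly varying mean. Noise common to both arms is used as in [6]. The impossibility results of [5, 10] concern one-sided regret against prescribed comparators. We know of no earlier lower bound that covers every benchmark (1).

Section 2 states both bounds and gives the construction. Section 3 contains the proofs, and Section 4 lists open questions.

## 2 A Two-Stage Algorithm and a $T^{3/5}$-Bound

Let $D=\{\mathbf e_1,\mathbf e_2\}$. Put $\Delta_t=G_t^\intercal(\mathbf e_1-\mathbf e_2)$ and $X_t=\sum_{i\le t}\Delta_i$, and let $\bar G$ be the average total gain of the two arms. Let $\chi_t=1$ if $x_t=\mathbf e_1$ and $\chi_t=-1$ otherwise. Then
$$G_{\rm alg}=\bar G+\tfrac12\sum_t\chi_t\Delta_t,\qquad G_{\max}=\bar G+\tfrac12|X_T| .$$
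By Fenchel duality, the benchmarks are exactly the functions $\Psi=\bar G+\frac12f(\Delta)$ with $f:\mathbb R^T\to\mathbb R$ convex and 1-Lipschitz in each coordinate. Every benchmark is convex and nondecreasing in the gains.

**Theorem 2.1.** *Let $\sqrt T\le R\le T$ and let $\Psi$ be a benchmark. Suppose a two-armed bandit algorithm has expected regret at most $R$ against every oblivious adversary, and $\mathbb E(G_{\rm alg}-\Psi)^2\le H^2$ against every adaptive adversary. Then, for an absolute constant $c_0>0$,*
$$H+\sqrt T\ge c_0\,T^{7/10}R^{-1/5}.$$

Guarantees that hold with probability $1-1/T$ imply these hypotheses, up to constant factors and an additive $O(\sqrt T)$. Duplicating an arm extends the theorem to any number of arms.

We now describe the matching construction. Assume $T=k^5$, padding with zero gains if necessary, and set
$$w=k^2,\qquad\sigma=k^3,\qquad\lambda=k^4,\qquad L=C_0\ln(T/\delta),\qquad\Sigma=L^3\sigma ,$$
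where $C_0$ is a large absolute constant. Constants in $O(\cdot)$ do not depend on $C_0$. We may assume $k\ge L^6$, since otherwise $T=O^*(1)$. For a sequence $Z$, write $\dot Z_t=Z_t-Z_{t-1}$ and $Z(I)=Z_t-Z_s$ for $I=(s,t]$. Multiples of $\lambda$ are *grid times*.

**The benchmark.** Let $Y$ be a real sequence with $Y_0=0$, which we call a walk. A *schedule* on $(s,t]$ is a family of disjoint subintervals $(p,q]$, called *trades*. At price $c\in[0,\infty]$, a trade has profit $Y_q-Y_p-\sigma$, less a further $c$ unless $p$ is $s$ or a grid time. Let $V^c(s,t)$ be the largest total profit of a schedule. For $c=0$ this is the upward truncated variation of [9]. Define
$$\begin{aligned}
E_t&=V^\infty(0,t),& F_t&=V^0(0,t),\\
M_t&=E_t-(E_t-Y_t+\sigma)/\sqrt k\quad(t\ge1),& M_0&=0,\qquad M_t^*=\max_{r\le t}M_r,\\
W_t^c&=\max_{r\le s\le t}\,[M_r+V^c(s,t)],&&\\
U_t&=\min_{c\ge0}\,[W^c_t+kc],& U_t'&=\max\{M_t^*,\,W_t^\infty-2\lambda\}.
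\end{aligned}$$
A superscript $\pm$ means that the quantity is computed for the walk $\pm Y$. Put
$$\Phi_t[Y]=\sum_\pm\Big[\Big(1-\frac t{LT}\Big)U_t^\pm+\frac t{LT}\,U_t'^\pm\Big]-\frac{2Lt}w,\qquad f(\Delta)=\max_{t\le T}\Phi_t[X].\tag{2}$$
Each $W^c_t$ is a maximum of affine functions of $(\dot Y,c)$ whose coefficients on $\dot Y_i$ lie in $[0,1]$. Minimizing over $c$ preserves convexity and these slope bounds. Hence $\Psi=\bar G+f/2$ is a benchmark.

Informally, $U$ allows about $k$ trades to start off the grid. The drift from $U$ to $U'$ releases part of their profit to pay for exploration. The term $M$ makes $\Psi$ insensitive to the details of a deep initial fall.

**Algorithm 1.** Each stage has a width $\omega$ and a cap $\kappa$. For each sign it keeps a quota $K^\pm$, estimated earnings $\hat A^\pm$, and a slack $u^\pm$. Both $K^\pm$ and $\hat A^\pm$ start each stage at zero. In round $t$:

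1. Set $Q_t^\pm=\hat A^\pm_{t-1}-K^\pm_{t-1}+u^\pm_{t-1}+\gamma_t$ and $a_t^\pm=\min\{1,e^{-Q_t^\pm/\omega}\}$.
2. Draw $\chi_t$ with mean $\alpha_t=(1-\rho_t)(a_t^+-a_t^-)$ and observe $g_t$.
3. Set $d_t=2\chi_tg_t/(1+\chi_t\alpha_t)$, $\ \hat X_t=\sum_{i\le t}d_i$ and $\hat A_t^\pm=\hat A^\pm_{t-1}\pm a_t^\pm d_t$.
4. Update $K^\pm$ and $u^\pm$ by the rule of the current stage.

*Stage 1.* Take $\omega=\sqrt T$, $\kappa=u_0^\pm=L^2\sqrt T$ and $\gamma_t=L/\sqrt T$. Use $\rho_t=20/w$ until $|\hat X|$ first reaches $20\lambda\sqrt k$, and $\rho_t=20/\sqrt T$ afterwards. Update by
$$\zeta^\pm=u^\pm_{t-1}+\gamma_t\mp d_t,\qquad\dot K_t^\pm=(-\zeta^\pm)_+,\qquad u_t^\pm=\min\{\kappa,(\zeta^\pm)_+\}.$$
The stage ends at the first time $\tau$ with $\min_\pm K^\pm_\tau\ge\Sigma$, or at $\tau=T$.

*Stage 2.* Take $\omega=w$, $\kappa=\sigma$ and $\rho_t=20/w$. Compute $U,U',\Phi$ from the whole walk $\hat X$, and set
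$$\gamma_t=\frac Lw+\frac1{2LT}\sum_\pm(U^\pm_{t-1}-U'^\pm_{t-1}),\qquad y_t^\pm=\Big(1-\frac t{LT}\Big)\dot U_t^\pm+\frac t{LT}\dot U_t'^\pm .$$
Thus $\dot\Phi_t=y_t^++y_t^--2\gamma_t$. Start with $b_\tau^\pm=\sigma$, let $J_t=\sum_\pm(K_t^\pm-b_t^\pm)-\Phi(\tau,t]$, and update by
$$\zeta^\pm=b^\pm_{t-1}+\gamma_t-y_t^\pm\mathbf I_{\{J_{t-1}\le0\}},\qquad\dot K_t^\pm=(-\zeta^\pm)_+,\qquad b_t^\pm=\min\{\sigma,(\zeta^\pm)_+\}.$$
The slack is $u_t^\pm=b_t^\pm+h_t^\pm$, where $h_0^\pm=\sigma$ and $h_t^\pm=\min\{\sigma,(h^\pm_{t-1}\mp d_t)_+\}$.

**Theorem 2.2.** *For $T\ge2$ and $\delta\in(0,1)$, let $\Psi$ be the two-armed benchmark given by (2). Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$G_{\max}-G_{\rm alg}\le O^*(\sqrt T)\qquad\text{and}\qquad|G_{\rm alg}-\Psi|=O^*(T^{3/5}).$$

## 3 Analysis

Sections 3.1 and 3.2 prove Theorem 2.1. In these two sections $\lambda\le T$ is a power of two to be chosen, $k=\lfloor T/\lambda\rfloor$, and $\bar H=H+\sqrt T$. Time is split into $k$ blocks of length $\lambda$, and $\Delta_t=0$ after the last block. By averaging, the hypotheses also hold for randomized adversaries.

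### 3.1 Small Regret Forces the Benchmark to Switch

Let $\varphi(\xi)=4\cos^2(2\pi\xi)$ on $[-\frac14,\frac14]$. This density is even, continuously differentiable on $\mathbb R$, and has Fisher information $16\pi^2$. To *play* means $\mu_t\in[\frac14,\frac34]^2$ is to use $G_t=\mu_t+\xi_t(1,1)$ with independent $\xi_t\sim\varphi$. Then $\Psi(G)=\Psi(\mu)+\sum_t\xi_t$, so for fixed $\mu$,
$$\mathbb E(G_{\rm alg}-\Psi(\mu))^2\le\bar H^2.\tag{3}$$

**Lemma 3.1.** *Let $\mu^b$ give one arm the mean $\frac12-b$ on a set $I$ of rounds, all other means being fixed. Let $N(b)$ be the expected number of pulls of that arm in $I$. For $0\le b\le\frac14$,*
$$|\Psi(\mu^b)-\Psi(\mu^0)|\le2\bar H+4\pi\bar H\int_0^b\sqrt{N(b')}\,db'.$$

*Proof.* The density of the transcript is a product of the algorithm's choice probabilities, which do not involve $b$, and the factors $\varphi(g_t-x_t^\intercal\mu_t^b)$. Its score is a sum of martingale differences, with variance $16\pi^2$ for each pull counted by $N(b)$. By Cauchy–Schwarz and (3), $|\frac d{db}\mathbb EG_{\rm alg}|\le4\pi\bar H\sqrt{N(b)}$. Integrate, and apply (3) at both endpoints. □

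A player could spend all of its exploration on the first block in which an arm is bad. The next proof prevents this by placing random decoy blocks earlier in time.

**Lemma 3.2.** *If $\Delta$ is constant on each block and $|\Delta_t|\le\frac14$, then*
$$f(\Delta)\ge\sum_t|\Delta_t|-O\big(\bar H(k^{3/4}\sqrt R+k)\big).$$

*Proof.* Realize $\Delta$ by means $\mu$ in which the better arm always has mean $\frac12$. Then $\Psi(\mu)=\frac12(T-\sum_t|\Delta_t|+f(\Delta))$. We set the gaps to zero one block at a time, from the first to the last. The final value of $\Psi$ is at least $T/2-\bar H$ by (3), so it suffices to bound the total increase.

Let $q=k^{-1/2}$, and let $D_1,\dots,D_k$ be independent. Each is $0$ with probability $1-q$ and otherwise has density $b^{-1/2}$ on $(0,\frac14]$. Fix an arm $i$. Give it mean $\frac12-D_j$ in block $j$, and give the other arm mean $\frac12$ throughout. Let $N_j^i(b)$ be the expected number of pulls of arm $i$ in block $j$, given $D_j=b$. The regret bound says that
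$$q\sum_j\int_0^{1/4}b^{1/2}N_j^i(b)\,db\le R .$$
By Cauchy–Schwarz, the numbers $n_j^i=\int_0^{1/4}\sqrt{N^i_j(b)}\,db$ satisfy $\sum_jn_j^i\le\sqrt{kR/q}$.

Suppose that blocks before $j$ have been cleared, and that arm $i$ is worse by $b$ in block $j$. Write $\psi(v,b')$ for the value of $\Psi$ when arm $i$ is worse by $v=(v_1,\dots,v_{j-1})$ in the earlier blocks and by $b'$ in block $j$, later blocks being unchanged. Then
$$\begin{aligned}
\psi(0,b)&\ge\mathbb E\,\psi(D_{<j},b)\\
&\ge\mathbb E\,\psi(D_{<j},0)-2\bar H-4\pi\bar Hn_j^i\\
&\ge\psi(\mathbb ED_{<j},0)-2\bar H-4\pi\bar Hn_j^i\\
&\ge\psi(0,0)-4\bar H-4\pi\bar H\big(n_j^i+\sqrt{Rq}\big).
\end{aligned}$$
The first line is monotonicity and the third is convexity. The second is Lemma 3.1 for block $j$, averaged over $D_{<j}$; pull counts do not depend on later blocks. The fourth is Lemma 3.1 for the union of the earlier blocks. There $\mathbb ED_1\le q/4$, and $N(b')\le R/b'$, as one sees by setting all later gaps to zero.

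Summing over $j$ gives $O(\bar H(k+\sqrt{kR/q}+k\sqrt{Rq}))$, which is the stated bound. □

### 3.2 Adaptivity Limits Switching

For a power of two $\ell\le\lambda$, let $P_\ell$ be the following law. On each consecutive interval of length $\ell$ in $(0,k\lambda]$, the gap is $\frac14\cos\theta$ for an independent uniform angle $\theta$.

**Lemma 3.3.** $\ \mathbb E_{P_\lambda}f\le O\big(\bar H(\sqrt\lambda+\ln^2T)\big)$.

*Proof.* Play the means $(\frac12+\frac{\Delta_t}2,\frac12-\frac{\Delta_t}2)$. Under any adaptive choice of gaps,
$$\big|\mathbb EG_{\rm alg}-T/2-\tfrac12\mathbb Ef\big|\le H.$$
The feedback is equivalent to $y_t=\chi_t(g_t-\frac12)=\Delta_t/2+\chi_t\xi_t$, which the adversary also knows after round $t$. Since $\varphi$ is even, $\chi_t\xi_t$ is a fresh draw from $\varphi$ whatever the player does. Consider two adversaries that choose gaps from private randomness and past values of $y$. If they generate the same law of $y$, they give the same $\mathbb EG_{\rm alg}$, and their values of $\mathbb Ef$ differ by at most $4H$.

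Fix $\ell<\lambda$ and group the intervals of length $\ell$ into consecutive pairs. For a law $\nu$ on $[0,\pi]$, let $P_{\ell,\nu}$ give each pair independently the angles $(\theta,\theta+ra)$. Here $\theta$ is uniform, $r$ is a fair sign, and $a\sim\nu$, all independent. Uniform $\nu$ gives $P_\ell$, and the point mass at zero gives $P_{2\ell}$.

Put $\epsilon=\min\{a,1/(2\sqrt\ell)\}$, and let $\nu'$ be the law of $a-b\epsilon$ for an independent fair bit $b$. We construct two adversaries with the same law of $y$ whose gap laws are $P_{\ell,\nu}$ and $P_{\ell,\nu'}$.

For each pair, both draw $a$, $r$ and a uniform angle $\theta_0$, and use $\theta=\theta_0-r\epsilon/2$ on the first interval. Given $(\theta_0,a)$, let $p_r$ be the density of the $\ell$ observations there. The two possible means differ by at most $\epsilon/8$, and $\|\sqrt{\varphi(\cdot-z)}-\sqrt\varphi\|_2\le2\pi|z|$. So the total variation distance between $p_1$ and $p_{-1}$ is at most $\pi\epsilon\sqrt\ell/4<\frac12$. Let $p_0\le\min\{p_1,p_{-1}\}$ be the multiple of this minimum with mass $\frac12$.

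After seeing the observations $y$, set $b=1$ with probability $p_0(y)/p_r(y)$. Then $b$ is a fair bit independent of $(\theta_0,a,r)$. On the second interval:

- the first adversary uses the angle $\theta_0+r(a-\epsilon/2)=\theta+ra$;
- the second uses $\theta_0+r'(a-\epsilon/2)=\theta+r'(a-b\epsilon)$, where $r'=(1-2b)r$.

These give the required gap laws. On $\{b=1\}$ the joint density of $(r,y)$ is $p_0(y)/2$, which is symmetric in $r$. Hence the observation laws agree.

Start from uniform $\nu$ and repeat this step $O(\sqrt\ell+\ln T)$ times. By a Chernoff bound, the resulting $a$ is zero except with probability $T^{-2}$. Since $f$ varies by at most $T$ over the sequences involved,
$$\mathbb E_{P_{2\ell}}f-\mathbb E_{P_\ell}f\le O\big(\bar H(\sqrt\ell+\ln T)\big).$$
Under $P_1$ we have $\mathbb EG_{\rm alg}=T/2$, so $\mathbb E_{P_1}f\le2H$. Sum over $\ell$. □

*Proof of Theorem 2.1.* Under $P_\lambda$, $\mathbb E\sum_t|\Delta_t|=k\lambda/(2\pi)\ge T/(4\pi)$. Lemmas 3.2 and 3.3 give
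$$T\le O\big(\bar H(k^{3/4}\sqrt R+k+\sqrt\lambda+\ln^2T)\big).$$
Take the largest power of two $\lambda\le T^{3/5}R^{2/5}$. Each of the four terms is then $O(T^{3/10}R^{1/5})$. □

### 3.3 Properties of the Benchmark

We return to the parameters of Section 2. Call a walk *tame* if $|Y(I)|\le2\lambda$ whenever $|I|\le\lambda$.

**Lemma 3.4.** *For every walk, $Y_t-\sigma\le M_t\le E_t$ and*
$$0\le\dot E\le\dot W^c\le\dot F,\qquad\dot E\le\dot U\le\dot F,\qquad0\le\dot U'\le\dot W^\infty .$$
*For a tame walk we also have $U'\le E$ and*
$$E_s+V^c(s,t)\le V^c(0,t)+2\lambda.\tag{4}$$

*Proof.* The first claim follows from $E_t\ge Y_t-\sigma$. By considering the last trade, each $Z\in\{E,W^c,F\}$ satisfies
$$Z_t=\max\{Z_{t-1},P^Z_{t-1}+\dot Y_t\},\qquad P^Z_t=\max\{P^Z_{t-1}+\dot Y_t,\ Z_t-\mathrm{fee}_t\},\qquad P_0^Z=-\sigma.\tag{5}$$
The fee is $\sigma$ at grid times. Elsewhere it is $\infty$ for $E$, $\ \sigma+\min\{c,W_t^c-M_t^*\}$ for $W^c$, and $\sigma$ for $F$. With $h=Z-P^Z$, the recursion reads
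$$\dot Z_t=(\dot Y_t-h_{t-1})_+,\qquad h_t=\min\{\mathrm{fee}_t,(h_{t-1}-\dot Y_t)_+\}.$$
Smaller fees give smaller $h$ and larger increments. This proves the bounds on $\dot W^c$, and they survive the minimum over $c$.

For $U'$ it suffices to show $M_t\le M^*_{t-1}+\dot E_t$. This is clear if $E_{t-1}=0$. Otherwise let $r<t$ be the last time before $t$ at which $E$ increased. Extending the trade that ends at $r$ gives $E_t-Y_t\ge E_r-Y_r$, so $M_t\le M_r+\dot E_t$.

For (4), concatenate optimal schedules. If a trade starts at an off-grid time $s$, postpone its start to the next grid time, or delete it if it has ended by then. This loses at most $2\lambda$. Taking $c=\infty$ gives $W^\infty\le E+2\lambda$, hence $U'\le E$. □

### 3.4 Potential Function Analysis

Let $\mathbb E_t$ denote expectation given the past and $G_t$. Put $e_t=d_t-\Delta_t$ and $v_t=1/(1-|\alpha_t|)\le1/\rho_t$. Then
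$$\mathbb E_td_t=\Delta_t,\qquad\mathbb E_td_t^2\le4v_t,\qquad|d_t|\le\omega/10 .$$

Let $A_t=\sum_{i\le t}\alpha_i\Delta_i$. The Appendix and a union bound show that the following event has probability at least $1-\delta$. We work on it from now on. First, $\sum_t\chi_t\Delta_t=A_T+O(L\sqrt T)$. Second, for every interval $I$ within a stage, every $z\in\{1,a^\pm,1-a^\pm\}$, and every $1/\eta\in\{\omega,\sigma,\sigma\sqrt k\}$,
$$\Big|\sum_Iz_te_t\Big|\le4\eta\sum_Iz_t^2v_t+\frac L\eta,\qquad\sum_Ia_t^\pm d_t^2\le8\sum_Ia_t^\pm v_t+L\omega^2.\tag{6}$$
In particular,
$$\sum_Iz_te_t=\begin{cases}O(L\sigma\sqrt k)&\text{if }|I|\le\lambda\text{ or }\rho_t=20/w\text{ on }I,\\ O(L\sigma)&\text{if both conditions hold.}\end{cases}\tag{7}$$
Since $L\sigma\sqrt k\le\lambda/L^2$, the walk $\hat X$ is tame.

In both stages $\gamma_t\ge L/\omega$, $\kappa\ge L^2\omega$, the initial slacks are at least $\kappa$, and
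$$0\le\dot K_t^\pm\le(\pm d_t-\gamma_t-u^\pm_{t-1})_+,\qquad u_t^\pm\ge\min\{\kappa,(u^\pm_{t-1}+\gamma_t\mp d_t)_+\}.\tag{8}$$
For Stage 2 these facts follow from $U\ge W^\infty\ge U'$ and $0\le y_t^\pm\le\dot F_t^\pm=(\pm d_t-h^\pm_{t-1})_+$. By induction, (8) gives $u_t^++u_t^-\ge\kappa$.

Write $o_t^\pm=a_t^\pm/(1-a_t^\pm)$. The next lemma says that each side earns its quota, and that large variance occurs only where the quota grows.

**Lemma 3.5.** *Within each stage, for all $t$ and all intervals $I$:*

*(a) $\hat A_t^\pm=K_t^\pm+O(L\omega)$.*

*(b) $\sum_I\gamma_to_t^\pm\le2K^\pm(I)+O(L\omega)$.*

*(c) Both $|\sum_Ia_t^\pm e_t|$ and $|\sum_I(1-a_t^\mp)e_t|$ are at most $4\eta\sum_I(1+o_t^\pm)+L/\eta$ for each $\eta$ in (6). In particular, they are at most $\frac8LK^\pm(I)+O(T/\omega+L\omega)$.*

*Proof.* Put $Q_t''=\hat A_t-K_t+u_t$. We show by induction that, for both signs, $Q''_t>0$ and $\hat A_t\ge K_t-\kappa/5$. Assume this before round $t$. Then $Q_t^\pm\ge\gamma_t$. One of the two slacks is at least $\kappa/2$, so $\min_\pm a_t^\pm\le T^{-2}$. Since $v_t\le1+\max_\pm o_t^\pm$, we get
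$$a_t^\pm v_t\le o_t^\pm+1/T,\qquad(1-a_t^\mp)^2v_t\le1+o_t^\pm.\tag{9}$$

Consider the plus sign and drop it from the notation. Let $\Lambda(Q)=-\omega\ln(1-e^{-Q/\omega})$. With $a=e^{-Q/\omega}$, its derivatives are $-a/(1-a)$ and $a/(\omega(1-a)^2)$. Convexity gives
$$\gamma_to_t\le\Lambda(Q''_{t-1})-\Lambda(Q_t).$$
The point $Q_t'=Q_t-(1-a_t)d_t$ is within $\min\{Q_t,\omega\}/10$ of $Q_t$. Taylor's theorem therefore gives
$$\Lambda(Q_t')\le\Lambda(Q_t)+a_td_t+a_td_t^2/\omega .$$

If $u_t<\kappa$, then (8) gives $Q_t''\ge Q_t'$. Otherwise $Q_t''\ge\kappa/2$, and so $\Lambda(Q''_t)\le1/T$. In both cases $Q_t''\ge\min\{\kappa/2,0.9\gamma_t\}$, whence $0\le\Lambda(Q_t'')=O(L\omega)$, and
$$\gamma_to_t\le\Lambda(Q''_{t-1})-\Lambda(Q_t'')+a_td_t+a_td_t^2/\omega+1/T .$$
Sum over an interval $I$ ending by time $t$. By (6), (9) and $\gamma_i\ge L/\omega$,
$$\tfrac12\sum_I\gamma_io_i\le\hat A(I)+O(L\omega).\tag{10}$$

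Whenever $\dot K_i>0$, (8) gives $\hat A_i-K_i\ge Q_i'>0$. Apply (10) from the last such time, or from the start of the stage. This yields $\hat A_t\ge K_t-O(L\omega)$ and completes the induction.

Conversely, $a_i\le e^{-L}$ whenever $\hat A_{i-1}\ge K_{i-1}+L\omega$, so $\hat A_t\le K_t+O(L\omega)$. This proves (a). Then (10) gives (b). Part (c) follows from (6) and (9), using $\eta=1/\omega$ and (b) for its last statement. □

### 3.5 The First Stage

In this section $K^\pm$ and $\kappa=L^2\sqrt T$ refer to Stage 1. By symmetry, assume $K_\tau^-\le K_\tau^+$, so that $K_\tau^-\le2\Sigma$.

**Lemma 3.6.** *We have $-O(\kappa)\le A_\tau-|X_\tau|\le O(\Sigma)$, and $A_\tau\ge|X_\tau|+\Sigma$ if $\tau<T$. Moreover $\hat X_\tau\le2X_\tau+O(\Sigma)$. For $Y\in\{X,\hat X\}$ and $t\le\tau$,*
$$F_t^-\le4\Sigma,\qquad F_t^+\le Y_t+5\Sigma.\tag{11}$$

*Proof.* If $\dot K_t^->0$, then $u^+_{t-1}+u^-_{t-1}\ge\kappa$ gives $\zeta^+\ge\kappa+\dot K_t^-$. So in every round
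$$\dot u_t^+\le\gamma_t-d_t+\dot K_t^+-\dot K_t^- .$$
Sum this inequality and its mirror image, and use Lemma 3.5(c):
$$\hat X(I)=K^+(I)-K^-(I)+O(\kappa),\qquad|\hat X(I)-X(I)|\le\tfrac8L(K^++K^-)(I)+O(\kappa).$$
This gives the bound on $\hat X_\tau$. It also gives $-Y(I)\le2K^-(I)+\sigma$ for both walks. Summing over the trades of a schedule, or over the intervals outside its trades, proves (11).

Let $A'_t=\sum_{i\le t}(a_i^+-a_i^-)\Delta_i$. Then
$$A'_t-X_t=(\hat A_t^++\hat A_t^--\hat X_t)+\sum_{i\le t}(1-a_i^+)e_i+\sum_{i\le t}a_i^-e_i .$$
By Lemma 3.5 this equals $(2+O(1/L))K_t^-+O(\kappa)$. With the mirror identity,
$$A_t'-|X_t|=(2+O(1/L))\min_\pm K_t^\pm+O(\kappa).$$
Let $\tau_0\le\tau$ be the last round of the stage with $\rho_t=20/w$. By (7), $X_{\tau_0}$ and hence $A'_{\tau_0}$ are $O(\lambda\sqrt k)$. Since $\lambda\sqrt k/w=\sqrt T$,
$$A'_\tau-A_\tau=\frac{20}wA'_{\tau_0}+\frac{20}{\sqrt T}A'(\tau_0,\tau]=O(\sqrt T).$$
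The claims about $A_\tau$ follow. □

By (11), neither walk falls by more than $5\Sigma$ on any interval before $\tau$. Let $\tilde X$ have increments $d_t$ up to $\tau$ and $\Delta_t$ afterwards. It is tame by (7).

**Lemma 3.7.** *For $t\le\tau$ and $Y\in\{X,\tilde X\}$, the quantities $E_t^+,U_t^+,U'^+_t$ and $\Phi_t[Y]$ equal $Y_t+O(\Sigma)$, while $E^-_t,U_t^-,U_t'^-$ are $O(\Sigma)$. For $t\ge\tau$,*
$$\Phi_t[X]-X_\tau=\Phi_t[\tilde X]-\hat X_\tau+O(\Sigma).$$

*Proof.* Each of $E,M^*,W^c,U,U'$ lies between $\max\{0,Y_t-\sigma\}$ and $F_t$. So the first claim follows from (11).

After $\tau$ the two walks have the same increments. The recursions (5) do not enlarge differences between initial values, and $M$ is a convex combination of $E$ and $Y-\sigma$. It therefore suffices to compare the states at time $\tau$, uniformly in $c$.

On the plus side, $E,P^E,M^*,W^c$ and $P^{W^c}$ all equal $Y_\tau+O(\Sigma)$. The two states agree to $O(\Sigma)$ after subtracting $Y_\tau$.

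On the minus side, $E,M^*,W^c$ and $P^{W^c}$ are $O(\Sigma)$. Also $P^E=-Y(p,\tau]+O(\Sigma)$, where $p\le\tau$ is the last grid time. The only other input is $Y_\tau/\sqrt k$, which enters through $M$. If $\tau_0=\tau$, then (7) shows that $Y(p,\tau]$ and $Y_\tau/\sqrt k$ agree for the two walks up to $O(L\sigma)$, and we are done.

If $\tau_0<\tau$, then $\hat X_\tau\ge19\lambda\sqrt k$, so both walks have $Y_p\ge8\lambda\sqrt k$. For $r>\tau$, the trade $(p,r]$ gives $E_r^-+Y_r+\sigma\ge Y_p$. Hence $M_r^-\le E_r^--8\lambda$. By (4), all terms with $r>\tau$ can be omitted from the maxima defining $W^{c,-}$ and $U'^-$. The remaining recursion involves neither $P^E$ nor $Y_\tau$. □

### 3.6 The Second Stage

Let $N_t^\pm=\pm\sum_{\tau<i\le t}a_i^\pm e_i$ and $N=N^++N^-$. Below, quantities whose walk is not indicated are computed from $\hat X$.

**Lemma 3.8.** *For all $t\ge\tau$, $\ \Phi_t[\tilde X]=\Phi_t[\hat X]-N_t+O(L^2\sigma)$.*

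We prove the corresponding statements for $U^+$ and $U'^+$. The minus side is symmetric. For a schedule with indicator sequence $z_i$, define its error and its mismatch on an interval $I$ by
$$\mathrm{err}(I)=\sum_{i\in I,\ i>\tau}(z_i-a_i^+)e_i,\qquad\mathrm{mis}(I)=\sum_{i\in I}\big[(1-z_i)\dot E_i^++z_i\dot E_i^-\big].$$

#### 3.6.1 Error in terms of mismatch

Put
$$B_t=L^2\sigma+\sum_\pm\big(U_t^\pm+W_t^{\infty,\pm}-2E_t^\pm\big).$$
By Lemma 3.4, $B$ is nondecreasing, and in Stage 2
$$\dot K_t^\pm\le y_t^\pm\le\dot E_t^\pm+\dot B_t,\qquad\gamma_t\ge\frac{B_{t-1}}{4LT}\ge\frac{B_t}{8LT}.$$
Split Stage 2 into *epochs* on which $B_t\in[\beta,2\beta)$, where $\beta$ is $L^2\sigma$ times a power of two. There are at most $L$ epochs. For $I$ inside an epoch, Lemma 3.5(b) gives
$$\sum_Io_t^\pm=O\Big(\frac{LT}\beta\big(E^\pm(I)+B(I)+Lw\big)\Big).$$
Suppose $I$ consists of $j$ pieces on which $z$ is constant. Applying Lemma 3.5(c) to each piece with $\eta=1/w$ gives
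$$|\mathrm{err}(I)|=O\big(L\sigma+L\sigma\,\mathrm{mis}(I)/\beta+jLw\big).\tag{12}$$
For a single piece, $\eta=1/\sigma$ gives instead
$$|\mathrm{err}(I)|=O\big(L\sigma+Lw\,\mathrm{mis}(I)/\beta\big).\tag{13}$$
Since $w\lambda=\sigma^2$, a mismatch of order $\lambda$ contributes only $O(\sigma)$ to (13).

#### 3.6.2 Mismatch of a nearly optimal schedule

Let $z$ be a schedule on $(s,t]$ with $S$ trades, whose profit at price $c$ is $V^c(s,t)-\theta$. We claim that for $s\le r\le t$,
$$\mathrm{mis}(s,r]\le(4+S/k)B_r+\theta+2\lambda\,\mathbf I_{\{\text{a trade }(p,q]\text{ of }z\text{ has }p<r<q\}}.\tag{14}$$

First take any schedule $z'$ on $(0,r]$, with $j$ trades and profit $\pi_0$ at price zero. Let $c'$ attain the minimum in $U_r^+$. Then $W_r^{c'}\le E_r^++B_r$ and $kc'\le B_r$. At price $c'$, the profit of a trade is at most the increase of $W^{c'}$ over it. Since $\dot W^{c'}\ge\dot E^+$,
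$$\pi_0+\sum_{i\le r}(1-z_i')\dot E_i^+\le E_r^++(1+j/k)B_r.\tag{15}$$

We build $z'$ from $z$. Truncate $z$ at $r$. The result has profit at least $V^c(s,r)-\theta'$, where $\theta'=\theta$ if no trade is cut and $\theta'=\theta+\sigma+2\lambda$ otherwise. To see this, replace the truncated part by an optimal schedule, and restart the cut trade, if any, at the next grid time as in the proof of (4).

Prepend an optimal schedule for $E_s^+$. We now have at most $S+k$ trades, with profit at price zero at least $E_r^+-\sigma-\theta'$.

Next take an optimal schedule for $E_r^-$. It has at most $k$ trades. They contain all increases of $E^-$, and the profit of each equals the increase of $E^-$ over it. For such a trade $(p,q]$ and any $i\in(p,q]$,
$$-\hat X(p,i]-\sigma\le E^-(p,i].$$
Equality holds when $\dot E_i^->0$. Otherwise, extending to $q$ the last trade of an optimal schedule for $E_i^-$ would give more than $E_q^-$.

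Consider the intersection of $(p,q]$ with a trade of the truncated $z$, and suppose $E^-$ increases on it by $y>0$. Let $p'$ be its left endpoint, and let $i$ be the last increase in it. Then $-\hat X(p',i]\ge y$, and $-\hat X(p',i]=y+\sigma$ if $p'=p$. Delete $(p',i]$ from our schedule. This can create a new trade only if $p'=p$, so in either case the profit at price zero rises by at least $y$.

After all such deletions there are at most $S+2k$ trades. The profit has risen by at least $\sum_{s<i\le r}z_i\dot E_i^-$, and $z_i'\le z_i$ on $(s,r]$. Now (15) gives (14).

#### 3.6.3 Comparing the two walks

Intersect $(s,t]$ with an epoch, and let $r$ be the right endpoint. If a trade of $z$ straddles $r$, apply (13) to its part in the epoch. Apply (12) to the rest, for which (14) has no $\lambda$ term. Since $\sum1/\beta\le2/(L^2\sigma)$, summing over epochs gives
$$|\mathrm{err}(s,t]|\le\epsilon(k+S)+\theta,\qquad\text{where }\epsilon=O(L^2w).$$

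The profit of $z$ on $\tilde X$ is its profit on $\hat X$ minus $N^+(s,t]+\mathrm{err}(s,t]$. All but $k+1$ of its trades pay the price. Raising the price by $\epsilon$ therefore absorbs the dependence on $S$:
$$\begin{aligned}
V^{c+\epsilon}(s,t)[\tilde X]&\le V^c(s,t)[\hat X]-N^+(s,t]+3k\epsilon,\\
V^c(s,t)[\tilde X]&\ge V^{c+\epsilon}(s,t)[\hat X]-N^+(s,t]-3k\epsilon.
\end{aligned}\tag{16}$$
The first line holds because $\theta$ cancels for every schedule. The second uses a schedule optimal for $\hat X$ at price $c+\epsilon$. Note that $k\epsilon=O(L^2\sigma)$.

The case $c=\infty$ gives $E_r[\tilde X]=E_r[\hat X]-N_r^++O(L^2\sigma)$. The same holds for $M_r$, since (7) gives $\tilde X_r=\hat X_r-N_r^++O(L\sigma\sqrt k)$.

It remains to handle the idle interval $(r,s]$ in the definition of $W^c_t$. Let $(r,s)$ be a maximizing pair for either walk, at any price. By (4) and $M_r\le E_r$, that walk has $E(r,s]\le2\lambda$. By (7) and the preceding paragraph, $E(r,s][\hat X]\le3\lambda$ in either case. Applying (13) with $z=0$ in each epoch gives $N^+(r,s]=O(L^2\sigma)$.

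Thus the two inequalities (16) hold with $W^c_t$ in place of $V^c(s,t)$, with $N_t^+$ in place of $N^+(s,t]$, and with error $O(L^2\sigma)$. Adding $kc$ and minimizing over $c$ costs a further $k\epsilon$. So $U^+_t$ and $U'^+_t$ each change by $-N_t^++O(L^2\sigma)$ in passing from $\hat X$ to $\tilde X$. This proves Lemma 3.8. □

### 3.7 Plugging in

Let $K=K^++K^-$ be the total quota of Stage 2. By Lemma 3.5, for $I\subset(\tau,T]$,
$$A(I)=K(I)-N(I)+O(\sigma)=(1+O(1/L))K(I)+O(\sigma).\tag{17}$$

The sequence $J$ starts at $-2\sigma$. It cannot decrease when it is nonpositive, and it decreases by at most $w$ in any round. So $J\ge-2\sigma$, which gives $K_t\ge\Phi(\tau,t]-2\sigma$ for all $t\ge\tau$.

Let $t^*$ be the time just before the last increase of $K$, or $\tau$ if there is none. Then $J_{t^*}\le0$. Hence $K_{t^*}\le\Phi(\tau,t^*]+2\sigma$ and $K(t^*,T]\le w$.

By (17) and Lemma 3.8, $A(\tau,t]\ge\Phi_t[\tilde X]-\Phi_\tau[\tilde X]-O(L^2\sigma)$ for every $t\ge\tau$, and the reverse inequality holds at $t^*$ with the same error. Also by (17), $A$ never falls by more than $O(\sigma)$ in Stage 2, and $A(t^*,T]=O(\sigma)$. Therefore
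$$A(\tau,T]=\max_{t\ge\tau}\Phi_t[\tilde X]-\Phi_\tau[\tilde X]+O(L^2\sigma).\tag{18}$$

**The two-sided bound.** Add $A_\tau=X_\tau+O(\Sigma)$ to (18) and apply Lemma 3.7:
$$A_T=\max_{t\ge\tau}\Phi_t[X]+O(\Sigma)=f(\Delta)+O(\Sigma).$$
The last step holds because $\Phi_t[X]\le X_\tau+O(\Sigma)$ for $t\le\tau$. Hence $|G_{\rm alg}-\Psi|=O(L^3T^{3/5})$.

**The regret bound.** If $\tau=T$, this is Lemma 3.6. Suppose $\tau<T$, and compute all benchmark quantities from $\tilde X$. For either sign, let $c$ attain the minimum in $U_T$. Appending the trade $(\tau,T]$ gives
$$U_T\ge W_\tau^c+(k-1)c\pm X(\tau,T]-\sigma\ge U_\tau-\frac{U_\tau-E_\tau}k\pm X(\tau,T]-\sigma .$$
Since $U_\tau-E_\tau=O(\Sigma)$ and $U$ is nondecreasing,
$$\sum_\pm(U_T^\pm-U_\tau^\pm)\ge|X(\tau,T]|-O(\sigma)\ge|X_T|-|X_\tau|-O(\sigma).$$

Next, $U_T'^+\ge\max\{\hat X_\tau,\tilde X_T\}-\sigma$ and $U'^-_T\ge\max\{0,-\tilde X_T-\sigma\}$. Using Lemma 3.7 and $\hat X_\tau\le2X_\tau+O(\Sigma)$, we obtain
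$$\sum_\pm(U_T'^\pm-U_\tau^\pm)\ge|X_T|-|X_\tau|-O(\Sigma).$$

In $\Phi_T$ the terms $U_T$ and $U'_T$ have weights $1-1/L$ and $1/L$, while $\Phi_\tau\le\sum_\pm U_\tau^\pm$. So (18) gives
$$A(\tau,T]\ge|X_T|-|X_\tau|-O(L^2\sigma).$$
Lemma 3.6 gives $A_\tau\ge|X_\tau|+L^3\sigma$. For large $C_0$ we conclude that $A_T\ge|X_T|$. In both cases the regret is at most $O(L^2\sqrt T)$, and Theorem 2.2 follows. □

## 4 Conclusions and Open Problems

The one-sided guarantee of [11] cannot be made two-sided at the same rate. For two arms, adaptive adversaries and $O^*(\sqrt T)$ regret, the best exponent over all benchmarks (1) is $3/5$, compared with $1/2$ under full information.

Our construction covers only two arms and near-minimal regret. We do not know whether $\mathrm{poly}(n)\,T^{3/5}$ is attainable on every $D\subset\mathbb R^n$, or whether Theorem 2.1 is tight for larger $R$. Lemma 3.2 uses convexity and monotonicity of $\Psi$, so the exact exponent for arbitrary functions of the gains also remains open.

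## A Concentration Inequalities

We use the following standard bounds.

**Lemma A.1.** *Let $Z_t$ be adapted, and let $\eta>0$ satisfy $\eta|Z_t|\le1$. With probability at least $1-2e^{-L}$,*
$$\Big|\sum_t(Z_t-\mathbb E_tZ_t)\Big|\le\eta\sum_t\mathbb E_tZ_t^2+L/\eta .$$

**Lemma A.2.** *Let $Z_t\in[0,1]$ be adapted. With probability at least $1-e^{-L}$, $\ \sum_tZ_t\le2\sum_t\mathbb E_tZ_t+L$.*

Both follow from Markov's inequality applied to an exponential supermartingale. The first uses $e^x\le1+x+x^2$ for $|x|\le1$, and the second uses $e^x\le1+2x$ on $[0,1]$. To restrict a sum to a stage, multiply its terms by the indicator of that stage, which is predictable.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[2] F. Bacchiocchi, T. Cesari, and R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

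[3] A. Blum, S. Gunasekar, T. Lykouris, and N. Srebro. On preserving non-discrimination when combining expert advice. In *NeurIPS*, 2018.

[4] Y. Chen and J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.

[5] A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In *ICML*, 2015.

[6] S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. In *NIPS*, 2016.

[7] E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 103, 2016.

[8] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[9] R. M. Łochowski. Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift: their characteristics and applications. *Stochastic Processes and their Applications*, 121, 2011.

[10] T. V. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. In *NeurIPS*, 2021.

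[11] A. Rakhlin, A. Tewari, and P. L. Bartlett. Closing the gap between bandit and full-information online optimization: High-probability regret bound. Technical Report UCB/EECS-2007-109, UC Berkeley, 2007.

[12] J. Zimmert and T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. In *COLT*, 2022.

[13] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
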